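# Target Defense against Sequential Intruders: The Radial Game without Resets and a Criterion for Feinting

Claude

*Autonomous unpublished manuscript*

**Abstract.** One defender guards a circular target against slower intruders that carry short-range sensors and arrive one after another from uniformly random directions. Pourghorban, Dorothy, Shishika, Von Moll and Maity computed a capture percentage for this game under three hypotheses: the target's sensing annulus is wide enough to prevent escape, the defender has time to return to the center after giving up an intruder, and intruders approach radially until they detect the defender. We keep the first hypothesis throughout. For radial intruders we drop the second, and find the value of the game for every target radius and every number of arrivals. We then allow arbitrary random approach paths, chosen independently of the entry angle. In a single game, with the defender starting at least one sensing radius inside the entry circle, radial approach is optimal. For the whole sequence, in a parameter range containing the original one, we give a necessary and sufficient condition for it to remain optimal. The condition fails for some parameters allowed in the original work. A coin-flip feint then holds every defender strictly below the earlier long-run percentage.

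## I. Introduction

Guarding a region against a slower opponent is one of the original problems of differential game theory [1]. With full information, the Apollonius circle of the two agents decides the outcome [2]. If the intruder has a limited sensing range, the defender can also choose when to be seen. Shishika, Maity and Dorothy [3] showed that it pays to wait before engaging.

Pourghorban et al. [4] introduced a sequential version, in which each game begins where the previous one left the defender. Their defender captures on a *capture circle* when it can, and otherwise *resets* to the target center. If $p^*$ is the probability of a capture starting from that circle, the long-run capture percentage is $100/(2-p^*)$. Their analysis needs enough time for a reset, and it prescribes radial approach. A footnote in [4] argues that other paths only help the defender, and leaves this unproved.

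Later work treats periodic arrivals [5], intruders that know the previous entry point [6], conical environments [7] and Dubins dynamics [8]. The two most recent of these still prescribe radial approach. Moreover, [7] assumes that every intruder can be captured from the center, and [8] assumes that a reset is possible. Zhu et al. [9] derive radial approach in a related game, but their cost in that phase is the arrival time.

This paper studies the game of [4] without the reset assumption and without the radial prescription. Under the no-escape condition (1) of [4], its contributions are the following.

(i) A *sweep* strategy attains, against every approach path chosen independently of the entry angle, the best capture probability available against a radial intruder (Theorem 1). This proves the footnote's claim for a single game, when the defender starts at least one sensing radius inside the entry circle.

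(ii) For radial intruders we find the exact value for every target radius, with finitely or infinitely many arrivals (Theorem 2). The upper bound covers all defender strategies. The formula $100/(2-p^*)$ holds exactly under condition (3), which is weaker than the reset assumption.

(iii) Under (3), we characterize when radial approach is optimal for the sequence (Theorem 3). The footnote's claim is true for the parameters of the Monte-Carlo experiment in [4], and false for others that satisfy all assumptions of [4].

Section II sets up the game. Sections III and IV treat its two information phases, and Section V treats the sequence. Section VI gives examples and Section VII concludes.

*Notation:* Vectors are bold, $\hat{\mathbf u}(\theta)=[\cos\theta,\ \sin\theta]^\intercal$ and $\mathbf e=\hat{\mathbf u}(0)$. We write $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$, with $\hat{\mathbf 0}=\mathbf 0$, and $s_+=\max\{s,0\}$. The closed disc with center $\mathbf x$ and radius $s$ is $B(\mathbf x,s)$. Rotation by $\theta$ about the origin is $\mathrm{Rot}_\theta$.

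## II. Problem Formulation

The target is $B(\mathbf 0,r_T)$. The *target sensing region* (TSR) is the annulus $r_T\le\|\mathbf x\|\le R$, where $R=r_T+\rho_T$. The intruder's position $\mathbf a(t)$ moves with speed at most $\nu\in(0,1)$. The defender's position $\mathbf d(t)$ moves anywhere in the plane with speed at most $1$. Put $\ell=\|\mathbf a-\mathbf d\|$. The defender sees the intruder throughout the TSR. The intruder sees the defender only while $\ell\le\rho_A$, and the first such instant is called *detection*. The parameters $r_T,\rho_T,\rho_A$ are positive.

A game ends in *capture* if $\ell=0$, and in *breach* if the intruder touches the target uncaptured. The next intruder then enters at radius $R$, at an independent uniform angle. In each game we rotate coordinates so that $\mathbf a(0)=R\mathbf e$ and $\mathbf d(0)=r\hat{\mathbf u}(\theta)$, with $\theta$ uniform on $[-\pi,\pi]$.

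Until detection, the intruder follows an *approach path*. This is a trajectory in the TSR that starts at $R\mathbf e$ and ends, in finite time, on first touching the target. We consider two models.

- In the **radial model** of [4], the path is $\mathbf a_0(t)=(R-\nu t)\mathbf e$ for $0\le t\le T$, where $T=\rho_T/\nu$.
- In the **free model**, the intruders choose the path. It may be random and may depend on earlier games, but $\theta$ is independent of both the path and those games. The defender is not told the path.

As in [4], an intruder that can force a breach at detection goes on to breach. We let it use any strategy in the TSR that guarantees this. Any other detected intruder moves as it likes. A game that never ends yields no further captures. No rule for escape from the TSR is needed: our defender strategies prevent it, and our intruder strategies do not use it.

The defender chooses its first position and uses a nonanticipative strategy, possibly randomized. That is, its trajectory up to time $t$ depends only on the history up to time $t$. If $N_c$ of the first $N$ intruders are captured, then
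$$\mathrm{percentage}(N)=100\,\mathbb E[N_c]/N .$$
A number is the *value* if the defender can guarantee it and, for every $\varepsilon>0$, the intruders can hold every defender to at most that number plus $\varepsilon$. For $N=\infty$ these two guarantees concern the lower and upper limits, respectively.

### A. Parametric Assumptions

Let
$$\alpha=(1-\nu^2)^{-1},\qquad \gamma=\nu\alpha,\qquad \beta=\nu\gamma,\qquad r_c=r_T+2\gamma\rho_A .$$
The capture circle of [4] has radius $r_c$. Our only standing assumption is the no-escape condition of [4],
$$\rho_T\ge(1+2\gamma)\rho_A. \tag{1}$$
It gives $r_c\le R-\rho_A$ and $T\ge2\alpha\rho_A$. In particular, $T\ge 2\gamma\rho_A$ and $T\ge2\rho_A/(1+\nu)$.

The reset assumption of [4], which we do not make, is
$$\rho_T\ge\nu r_T+2\beta\rho_A. \tag{2}$$
Some statements involve the weaker condition
$$\rho_T\ge\nu r_T+\beta\rho_A,\qquad\text{equivalently}\qquad r_c\le 2T-r_T. \tag{3}$$

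### B. Apollonius Circle

The intruder can reach $\mathbf z$ strictly before the defender exactly when $\|\mathbf z-\mathbf a\|<\nu\|\mathbf z-\mathbf d\|$. These points form the open *Apollonius disc*, with center $\mathbf c=\alpha\mathbf a-\beta\mathbf d$ and radius $\gamma\ell$. Note that $\|\mathbf c-\mathbf a\|=\beta\ell$. Since $\gamma^2=\alpha\beta$ and $\alpha-\beta=1$, any two vectors satisfy
$$\|\alpha\mathbf a-\beta\mathbf d\|^2-\gamma^2\|\mathbf a-\mathbf d\|^2=\beta\,Q(\mathbf a,\mathbf d),\qquad Q(\mathbf a,\mathbf d):=\frac{\|\mathbf a\|^2}{\nu^2}-\|\mathbf d\|^2. \tag{4}$$

The first lemma is the classical parallel pursuit strategy [1], [10]. A state-feedback version, with arbitrarily small error, is given in [2].

**Lemma 1.** The defender can capture in finite time while keeping the Apollonius disc inside the initial one. △

*Proof.* Keep $\mathbf d=\mathbf a+\ell\mathbf n$ with $\mathbf n$ a fixed unit vector, and let $\dot\ell$ be the negative root of $\|\dot{\mathbf a}+\dot\ell\mathbf n\|=1$. Then $\dot\ell\le\nu-1$. Applying (4) to the velocities gives $\|\dot{\mathbf c}\|\le\gamma|\dot\ell|$, so the discs are nested. ∎

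### C. Game Phases and Guarded Arc

Following [4], the *partial information phase* lasts until detection, and the *full information phase* starts there. The intruder may still lose sight of the defender later.

Call a configuration *guarded* if $\nu\|\mathbf z-\mathbf d\|\le\|\mathbf z-\mathbf a\|$ for every $\mathbf z$ in the target. Equivalently, $\|\mathbf c\|\ge r_T+\gamma\ell$. By Lemma 1, the intruder can force a breach exactly from the unguarded configurations.

Let $K=r_Tr_c/\beta=r_T^2/\beta+2r_T\rho_A/\nu$. By (4),
$$\text{if }\ell=\rho_A,\text{ the configuration is guarded if and only if }Q\ge K. \tag{5}$$
Equality means that the Apollonius disc is externally tangent to the target. This test involves only the agents' distances from the center, which is what makes non-radial paths tractable.

For $\ell\le\rho_A$ we also have
$$Q\le K\ \Longrightarrow\ \|\mathbf a\|<r_c, \tag{6}$$
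$$\|\mathbf a\|=r_T\ \Longrightarrow\ Q<K. \tag{7}$$
For (6), identity (4) gives $\|\mathbf c\|\le r_T+\gamma\rho_A$, and $\beta<\gamma$. For (7), use $\|\mathbf d\|^2\ge r_T^2-2r_T\rho_A$.

A detection at time $0$ has $Q>K$ by (6). It is guarded because $\|\mathbf c\|\ge R-\beta\rho_A\ge r_T+\gamma\rho_A$. Hence *any detection is guarded if and only if $Q\ge K$ at that instant.*

The next lemma adapts the waiting idea of [3] to arbitrary paths.

**Lemma 2.** From a guarded configuration with $\ell>\rho_A$, and against any approach path, the defender can make detection occur with $\ell=\rho_A$ and $Q=K$. △

*Proof.* At the initial time $t_0$ write $\mathbf d=\mathbf a+\ell_0\mathbf n$. The function $\ell\mapsto\|\mathbf a-\beta\ell\mathbf n\|-\gamma\ell$ decreases at rate at least $\gamma-\beta>0$. It therefore equals $r_T$ at a unique $\lambda(\mathbf a)\ge0$. The function $\lambda$ is Lipschitz and vanishes on the target boundary. The defender plays
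$$\mathbf d(t)=\mathbf a(t)+\ell(t)\mathbf n,\qquad \ell(t)=\min\Big\{\ell_0,\ \min_{t_0\le s\le t}\lambda(\mathbf a(s))\Big\}.$$

Where $\dot\ell=0$, its speed is at most $\nu$. At almost every other time, $\|\mathbf c\|-\gamma\ell$ takes its minimum value $r_T$ and has derivative zero. Then $\gamma|\dot\ell|\le\|\dot{\mathbf c}\|$, and (4) gives $\|\dot{\mathbf d}\|\le\|\dot{\mathbf a}\|/\nu\le1$.

Since the path ends on the target, $\ell$ falls to $\rho_A$ beforehand. At the first such time $\ell=\lambda(\mathbf a)$, so the disc is tangent to the target. ∎

Every defender strategy below includes the following **switching rule**. At the first guarded instant, if it comes no later than detection, use Lemma 2 and then Lemma 1. If that instant is detection itself and $\ell(0)>\rho_A$, the disc is already tangent by continuity. A tangent disc lies between the radii $r_T$ and $r_c$. Thus a game started at $r\le R-\rho_A$ almost surely ends in a breach or in a capture at a radius in $[r_T,r_c]$.

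**Lemma 3.** Let $r\le R$ and $\vartheta\in[0,\pi]$ satisfy $\|r\hat{\mathbf u}(\vartheta)-r_T\mathbf e\|\le T$. Then the initial configuration is guarded whenever $|\theta|\le2\vartheta-\pi$. △

*Proof.* It suffices to test the boundary points $\mathbf z=r_T\hat{\mathbf u}(\psi)$, $|\psi|\le\pi$. If $|\psi|\le\pi-\vartheta$, then $|\theta-\psi|\le\vartheta$, so $\|\mathbf z-\mathbf d\|\le T\le\|\mathbf z-\mathbf a\|/\nu$. Otherwise $\cos\psi\le-\cos\vartheta$, and
$$\frac{\|\mathbf z-\mathbf a\|^2}{\nu^2}=T^2+\frac{2Rr_T}{\nu^2}(1-\cos\psi)\ge T^2+2rr_T(1+\cos\vartheta)\ge(r+r_T)^2\ge\|\mathbf z-\mathbf d\|^2.\qquad∎$$

## III. Partial Information Phase

We first describe the starting points from which a radial intruder can be captured. We then show that no other path lowers the capture probability.

### A. Engagement Surface

Define the compact convex set
$$\mathcal E=\Big\{(t,\mathbf x):\ 0\le t\le T,\ \ \|\mathbf x-\mathbf a_0(t)\|\le\rho_A,\ \ R/\nu-t\ge\sqrt{K+\|\mathbf x\|^2}\Big\}. \tag{8}$$
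The last inequality says $Q(\mathbf a_0(t),\mathbf x)\ge K$. By (7), $t<T$ on $\mathcal E$. The *engagement surface* $S$ of [4] is the subset on which the last two inequalities are equalities.

Say that $(t,\mathbf x)$ is *reachable* from $\mathbf y$ if $\|\mathbf y-\mathbf x\|\le t$. Let
$$\mathcal C=\bigcup_{(t,\mathbf x)\in\mathcal E}B(\mathbf x,t).$$
This set is compact, convex and symmetric about the horizontal axis. Against the radial path, a guarded detection requires $\mathbf d(0)\in\mathcal C$.

Along any defender trajectory, both $t+\sqrt{K+\|\mathbf d\|^2}$ and $t+\|\mathbf d\|$ are nondecreasing. So a trajectory that ends in $\mathcal E$ has $Q\ge K$ throughout. Its state $(t,\mathbf x)$ at detection by $\mathbf a_0$ therefore lies in $\mathcal E$ and is guarded. Testing the point $r_T\mathbf e$ gives
$$\|\mathbf x-r_T\mathbf e\|\le T-t,\qquad\text{and hence}\qquad \mathcal C\subseteq B(r_T\mathbf e,T). \tag{9}$$

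Let $\theta_{\max}(r)$ be the largest $\theta\in[0,\pi]$ with $r\hat{\mathbf u}(\theta)\in\mathcal C$, or $0$ if there is none. Put
$$p(r)=\theta_{\max}(r)/\pi,\qquad \theta^*=\theta_{\max}(r_c),\qquad p^*=p(r_c).$$
From a point of $\mathcal C$ of norm at most $R-\rho_A$, the surface $S$ itself is reachable. Indeed, after a guarded detection one copies the velocity of $\mathbf a_0$ until $Q=K$. Thus $\theta^*$ is the optimized angle of [4], capped at $\pi$, and $p^*$ is the probability used there.

The surface $S$ contains the head-on engagement
$$t_f=T-\frac{\rho_A}{1+\nu},\qquad \mathbf x_f=\Big(r_T-\frac{\rho_A}{1+\nu}\Big)\mathbf e. \tag{10}$$
This point minimizes $t+\|\mathbf x\|$ on $S$. To see this, put $\sigma=R/\nu-t$. On $S$ we have $t+\|\mathbf x\|=R/\nu-\sigma+\sqrt{\sigma^2-K}$, which increases with $\sigma$. Also $\nu\sigma\ge\|\mathbf c\|-\beta\rho_A=r_T+(\gamma-\beta)\rho_A$, with equality at (10).

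**Lemma 4.**

(a) The probability that $r\hat{\mathbf u}(\theta)\in\mathcal C$ is $p(r)$.

(b) The function $p$ is upper semicontinuous. It attains a positive maximum at some $r_*\in[(r_T-T)_+,r_T]$, and it is nonincreasing on $[r_*,\infty)$.

(c) $p(r)=1$ if and only if $r\le T-r_T$.

(d) Suppose $T\ge r_T$ and $p^*<1$. Then $\theta^*>0$, and exactly one $(t^*,\mathbf x^*)\in\mathcal E$ is reachable from $\mathbf y^*=r_c\hat{\mathbf u}(\theta^*)$. It lies on $S$, and $\|\mathbf y^*-\mathbf x^*\|=t^*>0$. △

*Proof.* (a) Let $(t,s\hat{\mathbf u}(\phi))\in\mathcal E$ be reachable from $r\hat{\mathbf u}(\theta)$, and let $0\le\theta'\le\theta\le\pi$. By reflection we may take $\phi\in[0,\pi]$. Then $(t,s\hat{\mathbf u}(\min\{\phi,\theta'\}))$ lies in $\mathcal E$ and is reachable from $r\hat{\mathbf u}(\theta')$. So $\mathcal C$ meets each circle about the origin in a symmetric arc, possibly empty.

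(b) Compactness of $\mathcal C$ gives upper semicontinuity and a maximum. The maximum is positive because $\mathcal C$ has interior. For $0<\theta\le\pi$, the set $\{r:\theta_{\max}(r)\ge\theta\}=\{r:r\hat{\mathbf u}(\theta)\in\mathcal C\}$ is an interval. Hence $p$ is nonincreasing to the right of any maximizer.

Let $\Pi$ be the nearest-point projection onto the target. Given $\mathbf y\in\mathcal C$, take a guarded $(t,\mathbf x)\in\mathcal E$ reachable from $\mathbf y$. The map $\Pi$ is 1-Lipschitz and fixes the target. So $(t,\Pi\mathbf x)$ is guarded, has $Q\ge K$, and is reachable from $\Pi\mathbf y$. Either it lies in $\mathcal E$, or Lemma 2 leads from it to $S$. Thus $\Pi\mathbf y\in\mathcal C$, and some maximizer is at most $r_T$. By (9), it is at least $r_T-T$.

(c) If $-r\mathbf e\in\mathcal C$, then $r+r_T\le T$ by (9). Conversely, if $r+r_T\le T$, then (10) is reachable from $-r\mathbf e$, because $T\ge2\rho_A/(1+\nu)$.

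(d) The set $\mathcal C$ contains $\mathbf 0$ and $B(R\mathbf e,\rho_A)$. So $r_c\mathbf e$ is an interior point and $\theta^*>0$.

Since $\theta^*<\pi$, the point $\mathbf y^*$ is on the boundary of $\mathcal C$. Every $(t,\mathbf x)\in\mathcal E$ reachable from it therefore has $\|\mathbf y^*-\mathbf x\|=t$. Such a point also has $Q=K$, since otherwise briefly copying the velocity of $\mathbf a_0$ would reach $\mathcal E$ with time to spare. The reachable points of $\mathcal E$ thus form a convex subset of the surface $R/\nu-t=\sqrt{K+\|\mathbf x\|^2}$, which contains no segment. So there is only one. It lies on $S$ because $r_c\le R-\rho_A$, and $t^*>0$ by (6). ∎

### B. Reachability against Arbitrary Approach Paths

In the following strategy the defender runs a rotated copy of one fixed segment, whatever its bearing. An intruder that drifts sideways then loses at least as many bearings on one side as it gains on the other.

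**Theorem 1 (Sweep).** Assume (1) and let $r\le R-\rho_A$. Let $(\bar t,\bar{\mathbf x})\in\mathcal E$ be reachable from $r\hat{\mathbf u}(\vartheta)$, where $\vartheta\in[0,\pi]$. A defender starting at radius $r$ has a single strategy with the following properties.

(a) Against every approach path, it captures with probability at least $\vartheta/\pi$. Against the radial path, it captures whenever $0<|\theta|\le\vartheta$.

(b) Almost surely, the game ends either in a capture at a radius in $[r_T,r_c]$, or in a breach with $\|\mathbf d\|\le(\bar t+\|\bar{\mathbf x}\|-T)_+$.

Consequently, the optimal capture probability in a single game from radius $r$ is $p(r)$ in both models. △

*Proof.* By reflection, take $\bar{\mathbf x}$ in the closed upper half-plane. Let $\mathbf y(\tau)$, $0\le\tau\le\bar t$, be uniform motion from $r\hat{\mathbf u}(\vartheta)$ to $\bar{\mathbf x}$. Stop it when it first comes within $\rho_A$ of $\mathbf a_0(\tau)$, and rename its endpoint $(\bar t,\bar{\mathbf x})$. This does not increase $\bar t+\|\bar{\mathbf x}\|$. By Section III-A, for all $\tau\le\bar t$,
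$$Q(\mathbf a_0(\tau),\mathbf y(\tau))\ge K,\qquad \big|\,\|\mathbf y(\tau)\|-r_T\big|\le T-\tau .$$

Put $\tau(t)=(R-\|\mathbf a(t)\|)/\nu$, which is 1-Lipschitz. Let $t_e$ be the first time at which $\tau(t)=\bar t$. For $\theta>0$ the defender plays
$$\mathbf d(t)=\mathrm{Rot}_{\theta-\vartheta}\,\mathbf y(\tau(t)),\qquad 0\le t\le t_e,$$
and afterwards heads for the center at full speed. For $\theta<0$ it plays the mirror image. The switching rule overrides these motions.

Since $Q$ depends only on norms, $Q\ge K$ on $[0,t_e]$. So any detection in this interval is guarded. A breach takes at least $T-\bar t$ further time, which proves (b).

Let $\varphi$ be the net angle through which the approach path turns about the origin during $[0,t_e]$. We claim that the switching rule is triggered if $0<\theta\le\min\{\pi,\vartheta+\varphi\}$. We may suppose that the planned trajectories stay more than $\rho_A$ apart on $[0,t_e]$.

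Under this supposition, $\mathbf d=\|\mathbf d\|\hat{\mathbf a}$ at some time. This is clear if $\mathbf y$ passes through the origin. Otherwise let $\omega\in[0,\pi]$ be the polar angle of $\bar{\mathbf x}$. The continuous angle from $\mathbf a$ to $\mathbf d$ starts at $\theta>0$ and ends at $\theta-\vartheta+\omega-\varphi\le\omega$. It cannot end in $[0,\omega]$, since then $\ell\le\|\bar{\mathbf x}-\mathbf a_0(\bar t)\|\le\rho_A$. So it passes through zero.

At that time the point $\mathbf z=r_T\hat{\mathbf a}$ satisfies $\|\mathbf z-\mathbf d\|\le T-\tau=\|\mathbf z-\mathbf a\|/\nu$. The open Apollonius disc is centered on the line through $\mathbf 0$ and $\mathbf a$, and it contains $\mathbf a$ but not $\mathbf z$. It therefore lies beyond the tangent to the target at $\mathbf z$. The configuration is guarded, as claimed.

Symmetrically, the rule is triggered if $0<-\theta\le\min\{\pi,\vartheta-\varphi\}$. By (9) and Lemma 3, it is also triggered if $|\theta|\le2\vartheta-\pi$. For $\varphi\ge0$, the successful angles thus have total length at least
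$$\min\{\pi,\vartheta+\varphi\}+\max\{\vartheta-\varphi,\ 2\vartheta-\pi\}=2\vartheta .$$
The case $\varphi<0$ is symmetric, and the radial path has $\varphi=0$. This proves (a).

Finally, take $\vartheta=\theta_{\max}(r)$. A radial intruder breaches whenever $\mathbf d(0)\notin\mathcal C$, so Lemma 4(a) gives the matching upper bound. ∎

## IV. Full Information Phase

We now give the intruder's strategies after detection. The first is the maneuver of [4, Lemma 3].

**Lemma 5.** After a guarded detection, the intruder can stay in the TSR and ensure that any capture occurs at radius at least $r_c$. △

*Proof.* If $\|\mathbf a\|\ge r_c$, it stands still. Otherwise $\ell=\rho_A$, and the point of the closed Apollonius disc farthest from the origin has norm $\|\mathbf c\|+\gamma\rho_A\ge r_c$. The intruder runs toward that point at full speed and stops at radius $r_c$. All earlier points of its route are in the open disc, so it is not captured there. ∎

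Without the reset assumption, the duration of a lost game matters. A defender that cannot capture might show itself, force a detour, and use the extra time to move inward. The next lemma shows that this gains nothing. Its proof uses a potential argument in the style of extremal aiming [11] and approachability [12].

**Lemma 6.** Suppose detection occurs in an unguarded configuration $(\mathbf a_1,\mathbf d_1)$. For every $\varepsilon>0$, the intruder can force a breach, using only its own sensor, at which
$$\|\mathbf d\|\ge\|\mathbf d_1\|-\frac{\|\mathbf a_1\|-r_T}{\nu}-\varepsilon .\qquad △$$

*Proof.* At detection $\ell=\rho_A$ and $Q<K$. Choose $b\in(0,r_T)$ such that $Q(\mathbf a_1,\mathbf d_1)<K_b:=b(b+2\gamma\rho_A)/\beta$. Define
$$H=\|\mathbf a\|^2-\nu^2\|\mathbf d\|^2-2\nu b\ell-(1-\nu^2)b^2=\nu^2(Q-K_b)+2\nu b(\rho_A-\ell),$$
$$G=\frac{\|\mathbf a\|-\|\mathbf a_1\|}{\nu}-\big(\|\mathbf d\|-\|\mathbf d_1\|\big),\qquad U=H_+^2+G_+^2 .$$
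Initially $U=0$. Put $\mathbf n=(\mathbf a-\mathbf d)/\ell$, $\mathbf f=\mathbf a-\nu b\mathbf n$ and $\mathbf g=\nu\mathbf d-b\mathbf n$. Expanding gives $\|\mathbf f\|^2-\|\mathbf g\|^2=H$. Let
$$\mathbf w_A=2\nu H_+\mathbf f+G_+\hat{\mathbf a},\qquad \mathbf w_D=2\nu H_+\mathbf g+G_+\hat{\mathbf d}.$$

*Step 1: $\|\mathbf w_A\|\ge\|\mathbf w_D\|$.* This is clear if $H\le0$. Suppose $H>0$. Then $\|\mathbf f\|>\|\mathbf g\|$ and $\nu\|\mathbf d\|<\|\mathbf a\|$. Also $\mathbf f\cdot\hat{\mathbf a}>0$, since $b<\|\mathbf a\|$. The planar cross products satisfy $\mathbf n\times\mathbf a=\mathbf n\times\mathbf d$. Hence, for $\mathbf d\ne\mathbf 0$,
$$|\mathbf f\times\hat{\mathbf a}|=\frac{\nu b\,|\mathbf n\times\mathbf a|}{\|\mathbf a\|}\le\frac{b\,|\mathbf n\times\mathbf d|}{\|\mathbf d\|}=|\mathbf g\times\hat{\mathbf d}| .$$
It follows that $\mathbf f\cdot\hat{\mathbf a}\ge|\mathbf g\cdot\hat{\mathbf d}|$, which also holds for $\mathbf d=\mathbf 0$. Expanding the two squared norms completes this step.

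*Step 2: the strategy.* Fix a small $h>0$. Every $h$ time units the intruder selects a heading $\mathbf u$ and holds it at speed $\nu$. It takes $\mathbf u=-\hat{\mathbf w}_A$ if $H>0$, and $\mathbf u=-\hat{\mathbf a}$ otherwise. In both cases $\mathbf w_A\cdot\mathbf u=-\|\mathbf w_A\|$.

The heading is within $\arcsin\nu$ of $-\hat{\mathbf a}$. So, for small $h$, the norm $\|\mathbf a\|$ decreases at a rate bounded away from zero. The game lasts $O(1/h)$ steps and both positions stay bounded, uniformly over defender strategies.

After time $s\le h$ within a step, write the defender's displacement as $s\mathbf v$ with $\|\mathbf v\|\le1$. Convexity of the norm and $\|\mathbf a\|\ge r_T$ give
$$\Delta H\le2\nu s(\mathbf f\cdot\mathbf u-\mathbf g\cdot\mathbf v)+O(s^2),\qquad \Delta G\le s(\hat{\mathbf a}\cdot\mathbf u-\hat{\mathbf d}\cdot\mathbf v)+O(s^2).$$
Since $(x+y)_+^2\le(x_++y)^2$, Step 1 yields
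$$\Delta U\le2s(\mathbf w_A\cdot\mathbf u-\mathbf w_D\cdot\mathbf v)+O(s^2)\le O(h^2).$$
Thus $U=O(h)$ throughout. A capture would give $H\ge(1-\nu^2)(r_T^2-b^2)>0$, which is impossible for small $h$. So the intruder breaches, and $G\le O(\sqrt h)$ gives the stated bound.

*Step 3: sensing.* The function $x\mapsto\sqrt{K_b+x^2}$ is increasing and 1-Lipschitz for $x\ge0$, and $\|\mathbf a\|\le\|\mathbf a_1\|$. Therefore
$$\sqrt{K_b+\|\mathbf d\|^2}-\frac{\|\mathbf a\|}{\nu}\ \ge\ \sqrt{K_b+\|\mathbf d_1\|^2}-\frac{\|\mathbf a_1\|}{\nu}-G_+\ >0$$
for small $h$. So $Q<K_b$ throughout, and $H<0$ whenever $\ell>\rho_A$. When the defender is out of sight, the prescribed heading is thus $-\hat{\mathbf a}$, which requires no knowledge of $\mathbf d$. ∎

## V. Analysis of the Game

Against radial intruders, the defender replaces the target center by the *waiting circle* of radius $r_*$ from Lemma 4(b).

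**Algorithm 1: Defender's strategy in the radial model**

1. Start at radius $r_*$.
2. When an intruder enters, read off the current $r$ and $\theta$.
3. If $r\hat{\mathbf u}(\theta)\in\mathcal C$, use Theorem 1 with $\vartheta=\theta_{\max}(r)$.
4. Otherwise move radially inward at full speed, stopping at radius $r_*$.
5. When the game ends, return to step 2.

### A. Percentage of Capture with Radial Intruders

Define
$$p_0=p^*,\qquad p_1=p\big(\max\{r_*,r_c-T\}\big),\qquad p_2=p(r_*),\qquad M=\begin{bmatrix}p_0&1-p_0&0\\ p_1&0&1-p_1\\ p_2&0&1-p_2\end{bmatrix}.$$
The state of this Markov chain is the number of breaches since the last capture, capped at two. With resets, two states suffice [4], [8].

**Theorem 2 (Radial model).** Assume only (1). For $N$ arrivals the value is
$$\mathrm{percentage}(N)=\frac{100}{N}\sum_{n=0}^{N-1}[0,\,0,\,1]\,M^n\,[p_0,\,p_1,\,p_2]^\intercal . \tag{11}$$
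For infinitely many arrivals it is
$$\mathrm{percentage}(\infty)=\frac{100}{2-p_0+(1-p_0)(1-p_1)/p_2}. \tag{12}$$
Algorithm 1 guarantees both. Expression (12) equals $100/(2-p^*)$ if and only if (3) holds. △

*Proof.* Let $L_0$ be the index of the first captured intruder. For $i\ge1$, let $L_i$ be the difference between the indices of the $(i+1)$-th and $i$-th captured intruders, taken to be infinite if there is no further capture. Then
$$\mathbb E[N_c]=\sum_{i\ge0}\Pr(L_0+\dots+L_i\le N).$$
In the chain $M$, started in its last state, the corresponding gaps are independent with
$$\Pr(L_0>k)=(1-p_2)^k,\qquad \Pr(L_i>k)=\prod_{j=0}^{k-1}\big(1-p_{\min\{j,2\}}\big)\quad(i\ge1). \tag{13}$$
The chain's capture percentage is (11). The mean of $L_1$ is the denominator in (12), so the elementary renewal theorem gives the limit (12).

It suffices to compare the tail of each actual gap, conditioned on the play before it, with (13). Induction on $i$ then orders the sums $L_0+\dots+L_i$ stochastically.

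*Lower bound.* Under Algorithm 1, a capture leaves the defender at a radius in $[r_T,r_c]\subseteq[r_*,r_c]$. Every breach takes time at least $T$. After one breach the radius is therefore between $r_*$ and $\max\{r_*,r_c-T\}$. After two it is $r_*$, because $r_c-2T\le r_T-T\le r_*$. By Theorem 1 and Lemma 4(b), the successive capture probabilities are at least $p_0,p_1,p_2,p_2,\dots$. Before the first capture they equal $p_2$. So the tails are at most those in (13).

*Upper bound.* Let the intruders use Lemmas 5 and 6, and consider any defender strategy. A game that starts outside $\mathcal C$ ends in a breach. The defender's radius drops by at most $T+\varepsilon$ during that game. This follows from Lemma 6 if detection occurs, and otherwise the game lasts exactly $T$.

After a capture the radius is at least $r_c$. The next game thus starts outside $\mathcal C$ with probability at least $1-p_0$. Given this, the following one does so with probability at least $1-p_1^\varepsilon$, where
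$$p_1^\varepsilon=\max\{p(r):r\ge(r_c-T-\varepsilon)_+\}.$$
Every game does so with conditional probability at least $1-p_2$. The tails are therefore at least those in (13), with $p_1^\varepsilon$ in place of $p_1$. By Lemma 4(b), $p_1^\varepsilon\to p_1$ as $\varepsilon\to0$. Both formulas are continuous in $p_1$, which proves the upper bound.

Finally, $p_0\le p_1$, so (12) equals $100/(2-p^*)$ exactly when $p_1=1$. By Lemma 4(b) and (c), this means $(r_c-T)_+\le T-r_T$, which is (3). ∎

### B. Percentage of Capture with Free Approach

Against a radial intruder, the defender knows at entry whether to chase or to retreat. Against a random path it may chase, fail, and be badly placed for the next game. The next theorem determines when the intruders can exploit this. If $p^*=1$, Lemmas 3 and 4(c) show that every intruder is almost surely captured in the free model too, so we assume $p^*<1$.

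**Theorem 3 (Free model).** Assume (1), (3) and $p^*<1$. Let $(t^*,\mathbf x^*)$ be as in Lemma 4(d), and consider the condition
$$t^*+\|\mathbf x^*\|\le2T-r_T. \tag{14}$$

(a) If (14) holds, the free model has the same value as the radial model for every $N\le\infty$.

(b) If (14) fails, there are $\eta>0$ and two mirror-image approach paths with the following property. If each intruder chooses between them by an independent fair coin, and uses Lemmas 5 and 6 after detection, then every defender strategy satisfies
$$\limsup_{N\to\infty}\mathrm{percentage}(N)\le\frac{100}{2-p^*+\eta}.\qquad △$$

*Proof of (a).* The intruders may move radially, so only the defender's guarantee is needed. By (3), $T\ge r_T$, and hence $\|\mathbf x_f\|\le t_f$. For $r\le r_c$ put
$$(\bar t,\bar{\mathbf x})=\frac r{r_c}(t^*,\mathbf x^*)+\Big(1-\frac r{r_c}\Big)(t_f,\mathbf x_f)\in\mathcal E .$$
This point is reachable from $r\hat{\mathbf u}(\theta^*)$. Since (10) minimizes $t+\|\mathbf x\|$ on $S$, condition (14) gives $\bar t+\|\bar{\mathbf x}\|\le2T-r_T$.

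After each capture the defender uses Theorem 1 with this point. It captures again with probability at least $p^*$, and otherwise ends at radius at most $T-r_T<r_c$. From such a radius, and from the center at the start, Lemma 3 with $\vartheta=\pi$ guarantees a capture. The gap tails are thus at most (13) with $p_1=p_2=1$. ∎

*Proof of (b).* **Step 1: the boundary of $\mathcal C$ crosses the capture circle transversally.** Let $\mathbf n=(\mathbf y^*-\mathbf x^*)/t^*$. A line supporting $\mathcal C$ at $\mathbf y^*$ also supports $B(\mathbf x^*,t^*)$. Hence $\mathbf n\cdot(\mathbf y-\mathbf y^*)\le0$ for all $\mathbf y\in\mathcal C$. Taking $\mathbf y=r_c\hat{\mathbf u}(\theta)$ with $\theta\uparrow\theta^*$ gives $\mathbf n\cdot\hat{\mathbf u}(\theta^*+\pi/2)\ge0$.

Suppose equality holds, so that $\mathbf n=\pm\hat{\mathbf u}(\theta^*)$. The minus sign contradicts $\mathbf 0\in\mathcal C$. With the plus sign, $\mathbf x^*=(r_c-t^*)\hat{\mathbf u}(\theta^*)$. If $t^*\ge r_c$, then $B(\mathbf x^*,t^*)$ contains the capture circle, contradicting $p^*<1$. If $t^*<r_c$, then $t^*+\|\mathbf x^*\|=r_c$, and (3) gives (14), again a contradiction.

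So the inequality is strict. Using the supporting line near $\theta^*$, and compactness and symmetry elsewhere, we get a constant $k_1>0$ such that
$$\operatorname{dist}\big(r_c\hat{\mathbf u}(\theta),\mathcal C\big)\ge k_1(|\theta|-\theta^*)\qquad(\theta^*\le|\theta|\le\pi). \tag{15}$$

**Step 2: the feint.** Let $\mathbf y(t)$ be the unit-speed segment from $\mathbf y^*$ to $\mathbf x^*$. Since (14) fails, we can fix $0<t_1<t_2<t^*$ and $\mu>0$ with
$$t_1+\|\mathbf y(t_1)\|>2T-r_T+3\mu .$$
For small $\delta>0$, the path $\mathbf a_\pm$ follows $\mathbf a_0$ until $t_1$, runs straight to $\mathrm{Rot}_{\pm\delta}\,\mathbf a_0(t_2)$, and continues radially, always at speed $\nu$. Its duration is $T+\kappa$, where $0\le\kappa=O(\delta^2)$. Moreover,
$$\mathbf a_\pm(t)=\mathrm{Rot}_{\pm\delta}\,\mathbf a_0(t-\kappa)\qquad(t\ge t_2+\kappa).$$
The intruders use Lemma 6 with $\varepsilon=\mu$. A capture then requires a guarded detection, and it leaves the defender at radius at least $r_c$. All estimates below are uniform over defender strategies.

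**Step 3: a marginal defender must commit.** Suppose a game starts with $r\ge r_c$ and $\theta^*-\delta\le\theta\le\pi$, and has a guarded detection against $\mathbf a_\pm$. Continue the defender's trajectory from detection by copying the velocity of the planned path until $Q=K$. By (7), this happens at some time $t'$. By (6), $\mathbf a_\pm(t')\in B(\mathbf 0,r_c)$.

Project this trajectory onto $B(\mathbf 0,r_c)$. The result $\tilde{\mathbf d}$ starts at $r_c\hat{\mathbf u}(\theta)$, has speed at most $1$, and satisfies
$$\|\tilde{\mathbf d}(t')-\mathbf a_\pm(t')\|\le\rho_A,\qquad Q\big(\mathbf a_\pm(t'),\tilde{\mathbf d}(t')\big)\ge K .$$

Take any sequence of such trajectories with $\delta\to0$. Each limit point of $(\theta,t',\tilde{\mathbf d}(t'))$ consists of an angle $\theta\in[\theta^*,\pi]$ and a point of $\mathcal E$ reachable from $r_c\hat{\mathbf u}(\theta)$. By Lemma 4(d), it is $(\theta^*,t^*,\mathbf x^*)$. Since $\|\mathbf y^*-\mathbf x^*\|=t^*$, it also follows that $\tilde{\mathbf d}(t_1)\to\mathbf y(t_1)$. So for all sufficiently small $\delta$, every such trajectory has
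$$t'>t_2+\kappa,\qquad t_1+\|\tilde{\mathbf d}(t_1)\|\ge2T-r_T+3\mu. \tag{16}$$

The first inequality gives $(t'-\kappa,\mathrm{Rot}_{\mp\delta}\,\tilde{\mathbf d}(t'))\in\mathcal E$. Thus $r_c\hat{\mathbf u}(\theta\mp\delta)$ is within $\kappa$ of $\mathcal C$. By (15), a guarded detection against $\mathbf a_\pm$ requires
$$|\theta\mp\delta|\le\theta^*+O(\delta^2). \tag{17}$$
By symmetry this also holds for $\theta\le-\theta^*+\delta$, and it is trivial for $|\theta|\le\theta^*-\delta$.

**Step 4: committing has a cost.** Condition on the play up to a capture and on the defender's randomization, and consider the next game. Let $J=[\theta^*,\theta^*+\delta]$. For small $\delta$, (17) excludes a guarded detection against $\mathbf a_-$ when $\theta\in J$. Let $A\subseteq J$ be the set of angles that give one against $\mathbf a_+$, and let $|A|$ be its measure.

For $\theta\in A$, detection comes after $t_1$, because the two paths agree until then. So $\mathbf d(t_1)$ is the same for both paths, and $\|\mathbf d(t_1)\|\ge\|\tilde{\mathbf d}(t_1)\|$. Take $\delta$ so small that $\kappa\le\mu/2$. By (16) and Lemma 6, the game against $\mathbf a_-$ ends in a breach with
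$$\|\mathbf d\|\ge\|\mathbf d(t_1)\|-(T+\kappa-t_1)-\mu\ge T-r_T+\mu .$$

In the game after that, let $\mathbf z$ be the endpoint of the planned path. A guarded detection at time $t$ implies $\|\mathbf d(t)-\mathbf z\|\le T+\kappa-t$, and so $\|\mathbf d(0)-\mathbf z\|\le T+\mu/2$. On the other hand, if $\psi$ is the uniform angle between $\mathbf d(0)$ and $\mathbf z$, then
$$\|\mathbf d(0)-\mathbf z\|\ge(\|\mathbf d(0)\|+r_T)\,|\sin(\psi/2)|\ge(T+\mu)\,|\sin(\psi/2)| .$$
This game is therefore also a breach with probability at least some $k_2\in(0,1]$ that does not depend on $\delta$.

**Step 5: counting.** Let $L$ be the gap that follows the capture. By (17) and Step 4,
$$\Pr(L>1)\ge1-p^*+\frac{\delta-|A|}{4\pi}-O(\delta^2),\qquad \Pr(L>2)\ge\frac{k_2|A|}{4\pi}.$$
Fix $\delta$ small enough and put $\eta=k_2\delta/(8\pi)$. Whatever $A$ is,
$$\mathbb E[\min\{L,3\}]=1+\Pr(L>1)+\Pr(L>2)\ge2-p^*+\eta .$$
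Now $\sum_{i=1}^{N_c}\min\{L_i,3\}\le N+2$, and the event $\{N_c\ge i\}$ is determined by the play up to the $i$-th capture. Taking expectations gives $(2-p^*+\eta)\,\mathbb E[N_c]\le N+2$. ∎

Outside a strip of parameters, condition (14) can be decided without computing $(t^*,\mathbf x^*)$.

**Corollary 1.** Assume (1) and (3). If $\rho_T\ge2\nu r_T$, radial approach is optimal in the free model for every $N\le\infty$. If
$$\rho_T<2\nu r_T-\frac{2\nu\rho_A}{1+\nu},$$
then Theorem 3(b) applies, and radial approach is strictly suboptimal in the long run. △

*Proof.* The case $p^*=1$ was treated above. By Lemma 4(c), it cannot occur when $T<2r_T$. For $p^*<1$, the minimality of (10) and the bound (9) give
$$T+r_T-\frac{2\rho_A}{1+\nu}\le t^*+\|\mathbf x^*\|\le T+r_T .$$
Compare both ends with $2T-r_T$. ∎

**Remark 1.** We do not determine the value in case (b), but the loss is bounded. Let the defender head for the center unless the switching rule is triggered. By Lemma 3, a capture is then followed by another with probability at least $(2p^*-1)_+$. By (3), a breach is always followed by a capture. The long-run percentage is therefore at least $100/(2-(2p^*-1)_+)$. △

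## VI. Parameter Variations

The following examples use $\nu=0.8$ and satisfy (1). They follow from the formulas above, without simulation. The first row has the parameters of the Monte-Carlo experiment in [4].

| $(r_T,\rho_A,\rho_T)$ | (2) holds | (3) holds | Long-run value, radial model | Free model |
|---|---|---|---|---|
| $(5,\,1,\,10)$ | yes | yes | $100/(2-p^*)$ | same value |
| $(5,\,0.5,\,7)$ | yes | yes | $100/(2-p^*)$ | defender held strictly lower |
| $(5,\,1,\,6)$ | no | yes | $100/(2-p^*)$ | defender held strictly lower |
| $(20,\,1,\,10)$ | no | no | (12), at least $20$ | not determined |

In the last row $T<r_T$, so by (9) a defender waiting at the center captures nobody. The inclusion $B(\mathbf x_f,t_f)\subseteq\mathcal C$ gives
$$p_0\ge\frac1\pi\arccos\frac{r_c^2+\|\mathbf x_f\|^2-t_f^2}{2r_c\|\mathbf x_f\|}>0.16,\qquad p_2\ge p_1\ge\frac1\pi\arcsin\frac{t_f}{\|\mathbf x_f\|}>0.21 .$$
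The second bound uses the radius $(\|\mathbf x_f\|^2-t_f^2)^{1/2}\approx15.3$, which exceeds $r_c-T\approx11.9$. Substituting in (12) shows that Algorithm 1 captures at least 20 percent.

Under (1), Lemma 4(c) also shows that (12) equals $100$ exactly when $\rho_T\ge2\nu r_T+2\beta\rho_A$. For $\nu=0.75$, the boundary of this region has slope $18/7\approx2.57$. This is consistent with the level-set slope of about $2.5$ observed numerically in [4].

## VII. Conclusion

Under the no-escape condition alone, the game against radial intruders has the value (11) or (12), and the defender attains it by retreating to a waiting circle. The sweep strategy shows that other approach paths cannot lower the capture probability of a single game started within radius $R-\rho_A$. They can still affect the next game. Under (3), they lower the long-run percentage exactly when $p^*<1$ and (14) fails.

The value of the free model remains open when (3) or (14) fails. The game without condition (1) is also not treated here, and it would first require a rule for intruders that escape.

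## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205.

[3] D. Shishika, D. Maity, and M. Dorothy, "Partial information target defense game," in *Proc. IEEE ICRA*, 2021, pp. 8111–8117.

[4] A. Pourghorban, M. Dorothy, D. Shishika, A. Von Moll, and D. Maity, "Target defense against sequentially arriving intruders," arXiv:2212.06628.

[5] A. Pourghorban and D. Maity, "Target defense against periodically arriving intruders," arXiv:2303.05577.

[6] A. Pourghorban and D. Maity, "Target defense against a sequentially arriving cooperative intruder team," in *Proc. SPIE*, 2023.

[7] A. Pourghorban and D. Maity, "Multi-attacker single-defender target defense in conical environments," arXiv:2509.13564.

[8] A. Pourghorban and D. Maity, "Target defense against sequentially arriving intruders: Algorithm for agents with Dubins dynamics," arXiv:2511.12329.

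[9] X. Zhu, J. Wang, Y. Tang, F. Li, and Y. Zhu, "Differential game strategies for defending a circular target under perception constraints," arXiv:2503.00434.

[10] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[11] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.
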